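\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\widetilde O}

\title{The Cost of Scalability in Kullback--Leibler Divergence Estimation with Smooth and RKHS Discriminators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discriminator-based estimators of the Kullback--Leibler (KL) divergence are popular because they sweep through large data sets while keeping little in memory. We ask what this costs statistically for an arbitrary estimator that keeps $S$ bits and makes $p$ passes over $n$ samples. Suppose that the log density ratio is bounded and $s$-H\"older on $[0,1]^d$, and that the two distributions are otherwise arbitrary. We show that the minimax error is
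\[
n^{-1/2}+n^{-2s/d}+\big(n\sqrt{pS}\big)^{-2s/(2s+d)}
\]
up to logarithmic factors, and we determine its dependence on the radius of the class. In particular, if the discriminator lies in the Reproducing Kernel Hilbert Space (RKHS) of a smooth kernel, one pass with polylogarithmic memory attains the parametric rate up to logarithms. We then show that bounding the kernel, without smoothness in a fixed dimension, is not enough. For the unit ball of a bounded kernel, error $\eps$ can require about $\eps^{-5/2}$ samples with polylogarithmic memory, although $O(\eps^{-2})$ samples always suffice with about $1/\eps$ bits.
\end{abstract}

\section{Introduction}

Many learning procedures need the KL divergence between two distributions that can only be sampled. The usual method trains a discriminator to separate the two samples and reads the divergence off the result \cite{mine,avb}. Unlike the convex program of Nguyen et al.\ \cite{nwj}, it processes a minibatch at a time and retains only a small state. Its output is also known to fluctuate.

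Ghimire, Gyawali and Wang \cite{ggw} attributed the fluctuation to the complexity of the discriminator space. They placed the discriminator in an RKHS and split the error into three terms. They bounded one term using the supremum of the kernel and a norm that measures its smoothness, and proposed to penalize the supremum. The role of smoothness and the other two terms were left open. Behind their work lies a broader question: \emph{how accurate can a scalable estimator be, and which property of the discriminator space decides this?}

We study the total error over all estimators with a given memory and number of passes. First, for H\"older discriminators we determine the sample complexity, up to logarithms, jointly in the accuracy, the radius of the class, the memory and the number of passes. The optimal estimator never stores a discriminator. It trains small pieces of one, uses them and discards them. Second, we show that a bound on the kernel alone does not allow this. There is a bounded kernel for which the parametric rate is attainable, but only with polynomially large memory or polynomially many passes.

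\section{Related Works}

Nguyen et al.\ \cite{nwj} obtained the rate $n^{-1/2}$ for density ratios of smoothness $s>d/2$. The analysis of \cite{ggw} was continued in \cite{gmd}. Sreekumar and Goldfeld \cite{sg} bounded the total error of neural estimators. Holzmann and Meister \cite{hm} recently gave a debiased local polynomial estimator that attains the parametric rate when the ratio is smooth enough. None of these results concerns limited memory. We keep the log ratio bounded, since large divergences cause a separate, exponential difficulty \cite{ms}.

Memory has been studied on finite alphabets. Small-space entropy estimators appear in \cite{abis,amnw}, and the recent preprint \cite{opt} determines the one-pass sample complexity of that problem. One-pass testing is studied in \cite{dgkr}. These are the closest counterparts of the two memory terms in Theorem~\ref{thm:smooth}. They do not cover smooth classes, general kernels or repeated passes.

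We borrow several ideas. Our estimator combines layered regression from linear bandits \cite{auer}, multilinear bias correction in the spirit of \cite{robins}, multilevel Monte Carlo \cite{giles}, and a sampler related to that of \cite{ams}. Lemma~\ref{lem:sdpi} is a version of the symmetric strong data processing inequality \cite{lcv,hlps}, whose improvement for sparse sources goes back to Liu \cite{liu}. We also use the common-randomness shift of \cite{hlps}, dyadic hybrids as in \cite{dinur}, the paired distributions of \cite{paninski}, and moment matching as in \cite{wy}. The hard instance for bounded kernels is inspired by the vector-in-subspace problem \cite{kr}.

\section{Preliminaries}

\textbf{Discriminator Classes:} Fix $s>0$, $d\ge1$ and $B\ge1$, and put $s'=\lceil s\rceil-1$. For $R\ge1$, the class $\cF_s(R)$ consists of the functions $f:[0,1]^d\to[-B,B]$ whose derivatives of order $s'$ are $(s-s')$-H\"older with constant $R$. For a measurable kernel with $\sup_xK(x,x)\le1$ and separable RKHS, $\cF_K$ denotes the unit ball of the RKHS.

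\textbf{Scalable Estimators:} An \emph{$(S,p)$-estimator} reads its samples $p$ times in the same order and holds a state of $S$ bits. The next state is any measurable function of the state, the current sample, the step number and a random string independent of the data. The output depends on the last state and the string. This covers minibatch training, where the state holds the weights, the optimizer and the current batch. We write $M=pS$.

\textbf{Notation:} The constants $c,C$ and those in $\lesssim$ depend only on $s,d,B$. We put $\ell=\log(R/\eps)$. The symbols $\tO$ and $\widetilde\Theta$ also hide powers of $\ell$. For a random variable, $\|\cdot\|_2$ is the root mean square.

\section{Problem Formulation and Contribution}

\textbf{Discriminator-based Estimation:} We observe i.i.d.\ pairs $(X_i,Y_i)$. The label $Y$ is a fair bit, and $X\sim P$ if $Y=1$ and $X\sim Q$ if $Y=0$. The optimal discriminator is $f=\log dP/dQ$. Let $\sigma$ be the sigmoid, $\eta=\sigma(f)$ and $\mu=(P+Q)/2$. Then $\E[Y\mid X]=\eta(X)$ and
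\[
\KL(P\|Q)=\E_\mu\,\phi(\eta(X)),\qquad \phi(u)=2u\log\frac{u}{1-u}.
\]
Let $n^*(\cF,\eps,S,p)$ be the least $n$ for which some $(S,p)$-estimator has error at most $\eps$ with probability at least $2/3$, for every pair $P,Q$ with $f\in\cF$.

\textbf{Sources of Error:} We will define an average $\bar\psi$ of i.i.d.\ terms that uses the true $\eta$, a statistic $F$ that uses unlimited memory, and a scalable estimate $\widehat\KL$. Then
\begin{equation}\label{eq:split}
\widehat\KL-\KL=\underbrace{\bar\psi-\KL}_{\text{oracle error}}+\underbrace{F-\bar\psi}_{\text{discriminator induced error}}+\underbrace{\widehat\KL-F}_{\text{memory induced error}}.
\end{equation}

\textbf{Overview of Contributions:} Define
\[
\kappa=R^{d/s},\qquad k=\kappa\,\eps^{-d/(2s)},\qquad
\bar n=\frac1{\eps^2}+\frac\kappa\eps+k+\frac{\kappa}{M\eps^2}+\frac{k}{\eps\sqrt M}.
\]
The numbers $\kappa$ and $k$ count the degrees of freedom of $\cF_s(R)$ at resolutions $1$ and $\sqrt\eps$.

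\begin{theorem}\label{thm:smooth}
For all $R\ge1$, $\eps\le c$, $p\ge1$ and $S\ge\ell^C$, we have $n^*(\cF_s(R),\eps,S,p)=\widetilde\Theta(\bar n)$.
\end{theorem}

For fixed $R$ this is the rate in the abstract. The following consequences hold up to logarithmic factors.
\begin{enumerate}
\item Memory and passes matter only through their product.
\item The parametric rate is attainable exactly when $s\ge d/4$ and $M\ge n^{d/(2s)-1}$.
\item For $s\ge d/2$, one pass and polylogarithmic memory suffice. This includes every RKHS ball of a $C^\infty$ kernel on the cube, which is the smoothness assumed in the error bound of \cite{ggw}. Such a ball lies in a H\"older ball of every order.
\item For $s>d/2$ the leading term is $(1+\kappa/M)/\eps^2$. Complexity therefore inflates the fluctuation of every estimator once it exceeds $M$.
\end{enumerate}

\begin{theorem}\label{thm:kernel}
Let $\eps\le c$.
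\begin{enumerate}
\item[(a)] For the linear kernel on the unit ball of a separable infinite-dimensional Hilbert space, and all $S,p\ge1$,
\[
n^*(\cF_K,\eps,S,p)\gtrsim\frac{\eps^{-5/2}}{p\,(M+\log(1/\eps))^3}.
\]
\item[(b)] For every kernel bounded by $1$, $n^*(\cF_K,\eps,S,1)\lesssim\eps^{-2}$ when $S\ge C\eps^{-1}\log(1/\eps)$.
\end{enumerate}
\end{theorem}

Part (b) is a routine companion to (a). Sections~\ref{sec:construct} and~\ref{sec:upper} prove the upper bound of Theorem~\ref{thm:smooth}, and Sections~\ref{sec:lower} and~\ref{sec:fit} prove its lower bound. Section~\ref{sec:kernel} proves Theorem~\ref{thm:kernel}. Every sketched proof is given in full in the appendix.

\section{Constructing Local Discriminators}\label{sec:construct}

Let $c_0$ be a small constant and $J=\lceil\log_4(1/\eps)\rceil$. At \emph{level} $j=0,\dots,J$, divide the cube into $k_j=h_j^{-d}$ cells of side $h_j$, where $h_j$ is the largest power of two with $Rh_j^s\le c_02^{-j}\ell^{-1/2}$. Then
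\begin{equation}\label{eq:kj}
k_j\le k_{j+1}\lesssim k_j,\qquad k_J=\tO(k),\qquad \max_j4^{-j}k_j=\tO(\kappa+k\eps).
\end{equation}
Let $n$ be the least power of two above $\max(\bar n,k_J)$, so $\log n\lesssim\ell$. Within a cell, let $z(x)$ be the vector of monomials of degree less than $s$ in the cell's coordinates rescaled to $[0,1]^d$. We round its entries to multiples of $1/n$.

The function $\phi$ is analytic on the disc $|u-\frac12|<\frac12$. Hence, for some $r\asymp\ell$, its Taylor polynomial $\phi_r$ of degree $r$ at $\frac12$ is within $\eps$ of $\phi$ on $[\sigma(-B),\sigma(B)]$. Let $\Phi(u_1,\dots,u_r)$ be the symmetric multi-affine function with $\Phi(u,\dots,u)=\phi_r(u)$. Put
\[
\psi_i=\phi_r(\eta(X_i))+\phi_r'(\eta(X_i))\,(Y_i-\eta(X_i)),\qquad \bar\psi=\frac1n\sum_{i\le n}\psi_i.
\]
The $\psi_i$ are bounded and i.i.d., so $\|\bar\psi-\KL\|_2\lesssim\eps$.

A \emph{learner} for a cell has layers $l=0,\dots,\log_2n$. Layer $l$ has $r$ buckets and threshold $\tau_l=c_02^{-l}$. A bucket stores $A=n^{-2}I+\sum zz^\top$ and $b=\sum Yz$, with sums over its points. A new point \emph{passes} a bucket of layer $l$ if $z^\top A^{-1}z\le\tau_l$. It visits the buckets in order, layer by layer, and joins the first one that it does not pass, if there is one.

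The point is \emph{resolved} if it passes all of layer $0$. In that case let $u_1,\dots,u_r$ be the predictions $z^\top A^{-1}b$ of the last layer that it passed completely. Its \emph{score} is
\[
U=\Phi(u)+\sum_{a=1}^r\partial_a\Phi(u)\,(Y-u_a).
\]
An unresolved point has score $0$. A learner occupies $O(\ell^3)$ bits.

\begin{lemma}\label{lem:local}
Feed at most $n$ points to a level-$j$ learner, and condition on all inputs $X_i$. At most $C\ell^2$ points are unresolved. Each resolved point has $|\E(U_i-\psi_i)|\lesssim4^{-j}$ and $\|U_i\|_2\lesssim1$. For every set $E$ of its points that is determined by the inputs,
\[
\Big\|\sum_{i\in E}(U_i-\psi_i)\Big\|_2\lesssim\ell^3+4^{-j}|E|.
\]
\end{lemma}
\begin{proof}[Proof Sketch]
The thresholds control the regression weights for any configuration of inputs. The $r$ predictions are independent, so their noise does not bias a multi-affine function. See Appendix~\ref{app:local}.
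\end{proof}

\section{Bounding the Error of KL Estimates}\label{sec:upper}

We first ignore memory. Run a learner in every cell of every level on $n$ samples. Let $U_i^*$ be the score of point $i$ at the finest level where it is resolved, or $0$ if there is none. Put $F=\frac1n\sum_iU_i^*$.

\begin{lemma}\label{lem:batch}
$\|F-\bar\psi\|_2=\tO(\eps)$.
\end{lemma}
\begin{proof}
Condition on the inputs, and let $E_j$ be the set of points scored at level $j$. For $j<J$ these points are unresolved at level $j+1$, so $|E_j|\lesssim\ell^2k_j$. At most $C\ell^2k_0$ points are resolved nowhere. The cells of one level are independent. Bounding the mean and the variance by Lemma~\ref{lem:local} gives
\[
\Big\|\sum_{i\in E_j}(U_i^*-\psi_i)\Big\|_2\lesssim4^{-j}|E_j|+\ell^3\sqrt{k_j}.
\]
By \eqref{eq:kj}, $\|F-\bar\psi\|_2=\tO(\eps+(\kappa+k\eps+\sqrt k)/n)$. This is $\tO(\eps)$ because $n\ge\eps^{-2}+\kappa/\eps+k$.
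\end{proof}

To save memory we visit only a few cells at a time. The next lemma samples them without knowing their masses.

\begin{lemma}\label{lem:sample}
In one pass over $k_j$ pilot samples from $\mu$, with $O(\ell)$ bits, we can draw a level-$j$ cell $\widehat\cC$ and a weight $V$ such that, for every cell $\cC$,
\[
\E[V1\{\widehat\cC=\cC\}\mid\text{pilot}]=1,\qquad \E[V^21\{\widehat\cC=\cC\}]\lesssim\min(k_j,1/\mu(\cC)).
\]
\end{lemma}
\begin{proof}
Give each cell a mark at time $0$ and a mark whenever the pilot lands in it. The marks of a cell cut $\{0,\dots,k_j\}$ into intervals, each starting at a mark. Choose one of the $2k_j$ marks uniformly. Let $\widehat\cC$ be its cell, and let $V$ be the length of its interval times $2k_j/(k_j+1)$. The lengths for each cell sum to $k_j+1$, which proves the first claim. The sum of their squares counts the pairs $(a,b)$ in a common interval. Its mean is $\sum_{a,b}(1-\mu(\cC))^{|a-b|}\lesssim k_j\min(k_j,1/\mu(\cC))$, which proves the second.
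\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:smooth}]
Use $3n$ samples. The first $n$, and every second one afterwards, are pilots. The others are the data that define $F$.

For $j<J$ put $n_j=\min(n,4^jk_j)$. Let $U_i^{(j)}$ be the level-$j$ score when the learners are restarted after every $n_j$ data points. Put $n_J=n$, $U_i^{(J)}=U_i^*$, $U_i^{(-1)}=0$ and $n_{-1}=n_0$. At level $j$, cut the data into blocks $I$ of length $n_j$, and for each cell $\cC$ define
\[
D_{j,I,\cC}=\sum_{i\in I,\ X_i\in\cC}\big(U_i^{(j)}-U_i^{(j-1)}\big).
\]
Then $F=\frac1n\sum_{j,I,\cC}D_{j,I,\cC}$, and each term is computable from the learners of $\cC$ and its ancestors.

A \emph{tracker} for $(j,I)$ applies Lemma~\ref{lem:sample} to the last $k_j$ pilots before $I$ and computes $VD_{j,I,\widehat\cC}$. In each of $p'\le p$ passes, run $T$ independent trackers for every $(j,I)$. Let $\widehat\KL$ be the sum of their results divided by $p'Tn$.

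Since $k_j\le n_j$, at most $2T$ trackers per level are active at once. They take $O(T\ell^5)$ bits. With $M'=\min(M,\eps^{-2})$, we can therefore arrange that $M'/\ell^5\lesssim p'T\le\eps^{-2}$. Scores are at most $n^{O(r)}$ in size. One accumulator of $O(\ell^2)$ bits thus adds up all weighted scores with rounding error below $\eps$.

Let $N$ be the number of points of $I$ in $\cC$. Subtract $\psi_i$ from both scores and apply Lemma~\ref{lem:local} to each run of each learner. Given the inputs,
\[
\|D_{j,I,\cC}\|_2\lesssim\ell^3n_j/n_{j-1}+4^{-j}N.
\]
For $j=0$ this uses that $\psi_i$ is bounded. For $j=J$ it uses that the $O(\ell^2)$ points of $\cC$ unresolved at level $J$ have $\|U_i^*\|_2\lesssim1$.

Now $\E N^2\lesssim1+n_j^2\mu(\cC)^2$. Also $k_jn_j/n_{j-1}\lesssim k_j+4^{-j}n_j$, because either $n_{j-1}=n$ or $n_{j-1}\gtrsim4^jk_j$. The pilots are independent of the data, so Lemma~\ref{lem:sample} gives
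\[
\E(VD_{j,I,\widehat\cC})^2\lesssim\ell^6(k_j+4^{-j}n_j)^2.
\]
Given all $3n$ samples, the trackers are independent and $\widehat\KL$ has mean $F$, apart from the rounding. Hence
\[
\E(\widehat\KL-F)^2\lesssim\eps^2+\frac{\ell^6}{p'T}\sum_{j=0}^J\frac{(k_j+4^{-j}n_j)^2}{n\,n_j}.
\]
The summand is $O(k_j^2/n^2+4^{-j}k_j/n)$ for $j<J$ and $O(k_J^2/n^2+\eps^2)$ for $j=J$. By \eqref{eq:kj} the total is
\[
\tO\Big(\eps^2+\frac{k^2}{M'n^2}+\frac{\kappa+k\eps}{M'n}\Big)=\tO(\eps^2),
\]
since $n\ge\kappa/(M'\eps^2)$ and $n\ge k/(\eps\sqrt{M'})$. All three terms of \eqref{eq:split} are now $\tO(\eps)$ in root mean square. Replace $\eps$ by $\eps/\ell^C$ and apply Chebyshev's inequality.
\end{proof}

\section{Lower Bounds for Smooth Discriminators}\label{sec:lower}

The main tool bounds what two parties can learn about weak dependence between their inputs.

\begin{lemma}\label{lem:sdpi}
Under $\PP$, let $(X_i,X_i')$, $i\le N$, be independent pairs on countable spaces. Suppose that pair $i$ has density $1+h_i$ with respect to the product of its marginals, where
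\[
|h_i|\le\delta\,1_{A_i\times A_i'},\qquad\delta\le\tfrac12,\qquad\PP(X_i\in A_i)=\PP(X_i'\in A_i')\le\lambda.
\]
Under $\QQ$, let $X$ and $X'$ be independent with the same marginals. Under both laws, let $\Pi$ take at most $e^m$ values and have the same conditional law, of the form $\Pr(\Pi=\pi\mid x,x')=a_\pi(x)b_\pi(x')$. Then
\[
\KL(\PP_{X\Pi}\|\QQ_{X\Pi})\lesssim\delta^2\lambda m.
\]
\end{lemma}
\begin{proof}[Proof Sketch]
We bound $I(X;X')-I(X;X'\mid\Pi)$ for one pair and tensorize. See Appendix~\ref{app:lower}.
\end{proof}

On $[N]\times\{\pm1\}$, let $Q$ be uniform and $P_\theta(i,y)=(1+\theta_iy)/(2N)$. If $|\theta_i|=t\le\frac12$ for all $i$, then
\[
\KL(P_\theta\|Q)=g(t):=\int_0^t\operatorname{artanh}u\,du,\qquad g'(t)\ge t.
\]
Fix an $(S,p)$-estimator with $n$ samples. Let $\mathcal L(t)$ be the law of its output when $\theta=t\omega$ and $\omega$ is uniform on $\{\pm1\}^N$.

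\begin{lemma}\label{lem:stream}
Let $\Lambda$ be the least power of two that is at least $\max(1,100n/N)$, and let $L\ge\log(N\Lambda)$.
\begin{enumerate}
\item[(a)] If $t^2\Lambda L^2\le c$, then $\TV(\mathcal L(t),\mathcal L(0))\le0.05+CL^4\Lambda t^2\sqrt M$.
\item[(b)] If $tL\le c$ and $0\le t'\le t$, then $\TV(\mathcal L(t),\mathcal L(t'))\le0.05+CL^4(t-t')\sqrt{\Lambda M}$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof Sketch]
We perturb the signs independently on time intervals and double the length of the intervals step by step. Each step splits into instances of Lemma~\ref{lem:sdpi}. See Appendix~\ref{app:lower}.
\end{proof}

The last lemma does not involve memory.

\begin{lemma}\label{lem:moment}
Let $N\ge C$, $t\le\frac12$ and $\eps\le ct^2$. Estimating the divergence to within $\eps$, for all pairs on $2N+1$ points with $|f|\le2t$, requires $n\gtrsim t^2N/(\eps\log^2N)$.
\end{lemma}
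\begin{proof}[Proof Sketch]
We match moments of the unknown masses of the points. See Appendix~\ref{app:lower}.
\end{proof}

\section{Fitting the Pieces}\label{sec:fit}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:smooth}]
Let $t\le t_0$, where $t_0$ is a small constant. Using disjoint smooth bumps, $\cF_s(R)$ interpolates all values in $[-2t,2t]$ on $2N+1$ points, for any $1\le N\le\max(1,c(R/t)^{d/s})$. Since $|\log(1\pm t)|\le2t$, the instances of Section~\ref{sec:lower} belong to our model.

Consider a successful estimator with $n\le\bar n$, so that we may take $L\asymp\ell$ below. Two divergences that differ by more than $2\eps$ must give output laws at total variation distance at least $1/3$.

\emph{The first three terms.} Take $N=1$ and compare $\theta=t_0$ with $\theta=t_0-C\eps$. The usual two-point bound gives $n\gtrsim\eps^{-2}$. Lemma~\ref{lem:moment} gives $n\gtrsim\kappa/(\eps\ell^2)$ when $t=t_0$, and $n\gtrsim k/\ell^2$ when $t=C\sqrt\eps$. If $N$ is too small for that lemma, the term in question is $O(1/\eps)$ and is already covered.

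\emph{The fourth term.} Take $N\asymp\kappa$, $t=c/L$ and $t'=t-5\eps/t$. If $\eps\le t^2/10$, then $g(t)-g(t')>2\eps$, and Lemma~\ref{lem:stream}(b) forces $\Lambda\gtrsim1/(\ell^{10}M\eps^2)$. If also $\Lambda>1$, then $n\gtrsim N\Lambda$, as required. In the remaining cases $\kappa/(M\eps^2)=\tO(\kappa)$, which is already covered.

\emph{The fifth term.} Take $N\asymp k$ and $t=3\sqrt\eps$, so $g(t)>2\eps$. Whether or not the hypothesis of Lemma~\ref{lem:stream}(a) holds, we obtain $\Lambda\gtrsim1/(\ell^4\eps\sqrt M)$. If $\Lambda>1$, then $n\gtrsim N\Lambda$, as required. Otherwise $k/(\eps\sqrt M)=\tO(k)$, which is already covered.
\end{proof}

\section{Bounded Kernels without Smoothness}\label{sec:kernel}

The estimator of Section~\ref{sec:upper} works because the discriminator splits into known local pieces. For a general kernel, the right coordinates can depend on the unknown distributions, and a small state cannot describe them.

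\textbf{The Hard Instance:} Let $D=\lfloor c/\eps\rfloor$, which we may assume is large. Draw a symmetric $D\times D$ matrix $W$ with density proportional to $\exp(-50D\|W\|_F^2)$ on the convex set $\{\|W\|_{\rm op}\le\frac12\}$. For $\tau\in[0,1]$ put
\[
\Sigma=I+W,\qquad v\mid W\sim\mathcal N\big(0,(I+\tau W)/(16D)^2\big),\qquad P=\mathcal N(v,\Sigma),\qquad Q=\mathcal N(-v,\Sigma).
\]
With probability $1-e^{-cD}$ we have $\|v\|\le1/(8\sqrt D)$. Condition $P$ and $Q$ on $\|x\|\le2\sqrt D$, and rescale this ball to unit radius. By symmetry the log ratio becomes $4\sqrt D\,v^\top\Sigma^{-1}x$, which lies in $\cF_K$. The conditioning changes the divergence, and the law of $n\le D^3$ samples, by at most $e^{-cD}$. We therefore work with the Gaussians.

The restriction on $W$ has probability $1-o(1)$ under the unrestricted Gaussian law. Hence $\operatorname{tr}W/D\to0$ and $\operatorname{tr}W^2/D\to1/200$ in probability. Since $\KL=2v^\top\Sigma^{-1}v$,
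\[
128D\cdot\KL=D^{-1}\operatorname{tr}\big((I+\tau W)\Sigma^{-1}\big)+o_P(1).
\]
This is $1+o_P(1)$ for $\tau=1$. For $\tau=0$ it is at least $1+\frac1{300}-o_P(1)$, because $\frac1{1+w}\ge1-w+\frac23w^2$ when $|w|\le\frac12$. A successful estimator thus distinguishes $\tau=0$ from $\tau=1$ with advantage $\frac13-o(1)$.

Write $\gamma=\mathcal N(v,\Sigma)$, and for a set $A$ put $g_A=\nabla_v\log\gamma(A)$. Given $L\ge2\log D$, call $A$ \emph{heavy} if $\gamma(A)\ge e^{-L}$.

\begin{lemma}\label{lem:coherence}
Let $\mathcal A$ be a fixed family of at most $e^{L/2}$ measurable subsets of $\mathbb R^D$. With probability $1-O(D^{-2})$ over $(v,W)$, all heavy $A,A'\in\mathcal A$ satisfy
\[
\|g_A\|\lesssim\sqrt L,\qquad|g_A^\top Wg_{A'}|\le\varrho:=CL^{5/2}D^{-1/2}.
\]
\end{lemma}
\begin{proof}
Let $j\le3$. The inner product of $\nabla_v^j\gamma(A)$ with a unit tensor equals $\int_Ah\,d\gamma$, where $h$ is a polynomial of degree $j$ with bounded $L^2(\gamma)$ norm. Gaussian hypercontractivity \cite{bgl} gives $\|h\|_q\le q^{j/2}\|h\|_2$ for $q\ge2$. H\"older's inequality with $q=L$ yields
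\[
\|\nabla_v^j\gamma(A)\|_F\lesssim L^{j/2}\gamma(A)^{1-1/L}\lesssim L^{j/2}(\gamma(A)+e^{-L}).
\]
Put $\hat g_A(v,W)=\nabla_v\log(\gamma(A)+e^{-L})$. The heat equation states that $\nabla_W\gamma(A)=\frac12\nabla_v^2\gamma(A)$. Therefore, everywhere,
\[
\|\hat g_A\|\lesssim L^{1/2},\qquad\|\nabla_v\hat g_A\|_F\lesssim L,\qquad\|\nabla_W\hat g_A\|_F\lesssim L^{3/2}.
\]

The law of $W$ is strongly log-concave. It satisfies $\operatorname{Var}h\lesssim D^{-1}\E\|\nabla h\|^2$, and $\Pr(|h-\E h|>u)\le2e^{-cDu^2}$ for $1$-Lipschitz $h$ \cite{bgl}. Let $\bar g_A=\E\hat g_A(0,W)$. The variance bound, summed over coordinates, gives $\E\|\hat g_A(0,W)-\bar g_A\|^2\lesssim L^3/D$. This norm is $CL^{3/2}$-Lipschitz in $W$. The function $\bar g_A^\top W\bar g_{A'}$ is centered and $CL$-Lipschitz. By a union bound, with probability $1-O(e^{-L})$,
\[
\|\hat g_A(0,W)-\bar g_A\|\lesssim L^2D^{-1/2},\qquad|\bar g_A^\top W\bar g_{A'}|\lesssim L^{3/2}D^{-1/2}\qquad\text{for all }A,A'\in\mathcal A.
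\]
When $\|v\|\le D^{-1/2}$, replacing $0$ by $v$ changes $\hat g_A$ by $O(LD^{-1/2})$. Since $\|W\|_{\rm op}\le\frac12$, the claims follow for $\hat g$. For heavy $A$, the vector $g_A$ is $\hat g_A$ times a number in $[1,2]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}(a)]
Assume $n\le D^3$. Fix the random string and the labels. The estimator is then a deterministic function of the i.i.d.\ vectors $Z_i=(2Y_i-1)X_i\sim\gamma$. Let $\Pi$ record all its states. Given the states up to any step, the $Z_i$ are independent, and each is restricted to the set of values consistent with its transitions so far. There are at most $n(p+1)4^M$ such sets, counting the index $i$. They form our family $\mathcal A$, and we take $L=C(M+\log D)$ with $C$ large.

Put $\zeta_i=\Sigma^{-1}(Z_i-v)$, so that $g_A=\E[\zeta_i\mid Z_i\in A]$. Let $q(v,W)$ be the probability of some event determined by $\Pi$. By the heat equation in $v$,
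\[
\frac{d}{d\tau}\E q=\frac{1}{2(16D)^2}\,\E\langle W,\nabla_v^2q\rangle.
\]
Differentiating the likelihood of the samples twice gives
\begin{equation}\label{eq:interp}
\Big|\frac d{d\tau}\E q\Big|\lesssim D^{-2}\Big(\E|\Xi|+\E\Big|\sum_i\langle W,\zeta_i\zeta_i^\top-\Sigma^{-1}\rangle\Big|\Big),\qquad\Xi=\E\Big[\sum_{i\ne j}\zeta_i^\top W\zeta_j\,\Big|\,\Pi,v,W\Big].
\end{equation}
Computing variances shows that the second expectation is $O(\sqrt{nD})$ and that $\|\Xi\|_2\lesssim n\sqrt D$. By the latter bound, an event of probability $O(D^{-2})$ contributes $O(n/\sqrt D)$ to $\E|\Xi|$. We may therefore discard such events. In particular, fix $(v,W)$ satisfying Lemma~\ref{lem:coherence}.

For $u\le pn$, let $G_u$ be the conditional mean of $\sum_i\zeta_i$ given the states up to step $u$. This is a martingale. Its increment is $\Delta_u=g_{A_u}-g_{A_u^-}$, where $A_u\subset A_u^-$ are the new and old sets of the sample just read. If $B_i$ is the final set of sample $i$, then
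\[
\Xi=G_{pn}^\top WG_{pn}-\sum_ig_{B_i}^\top Wg_{B_i}.
\]
Every set in the run is heavy, except with probability $|\mathcal A|e^{-L}\le e^{-L/2}$. In that case the last sum is at most $n\varrho$ in absolute value.

Let $\tilde\Delta_u$ be $\Delta_u1\{A_u\text{ heavy}\}$ minus its conditional mean given the past, and let $\tilde G_u$ be the partial sums. Since $\E\|\Delta_u\|^2\le2D$, we have $\E\|G_{pn}-\tilde G_{pn}\|\lesssim pn\sqrt De^{-L/4}$. Also $\|\tilde G_{pn}\|\lesssim pn\sqrt L$. By the choice of $L$, replacing $G_{pn}$ with $\tilde G_{pn}$ changes the quadratic form by at most $1/D$, outside an event of probability $O(D^{-2})$.

Each $\tilde\Delta_u/4$ lies in the convex hull of the vectors $\pm g_A$ with $A$ heavy. Thus, for heavy $A$, the martingale $g_A^\top W\tilde G_u$ has increments at most $4\varrho$. Azuma's inequality and a union bound give
\[
\|\tilde\Delta_u^\top W\tilde G_{u-1}\|_2\le4\Big\|\max_{A\text{ heavy}}|g_A^\top W\tilde G_{u-1}|\Big\|_2\lesssim\varrho\sqrt{pnL}.
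\]
In the expansion
\[
\tilde G_{pn}^\top W\tilde G_{pn}=2\sum_u\tilde\Delta_u^\top W\tilde G_{u-1}+\sum_u\tilde\Delta_u^\top W\tilde\Delta_u,
\]
the first sum is a martingale with root mean square $O(\varrho pn\sqrt L)$, and the second is $O(\varrho pn)$. Altogether $\E|\Xi|\lesssim pnL^3/\sqrt D$.

Integrating \eqref{eq:interp} over $\tau$ shows that the advantage is $O(pnL^3D^{-5/2}+n^{1/2}D^{-3/2})$. A constant advantage requires $n\gtrsim D^{5/2}/(pL^3)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}(b)]
Let $D\asymp1/\eps$ and $n\asymp\eps^{-2}$. Use the random string to draw independent isonormal Gaussian processes $\xi_1,\dots,\xi_D$ on the RKHS. Put $z(x)=D^{-1/2}(\xi_a(K(\cdot,x)))_a$ and $w=D^{-1/2}(\xi_a(f))_a$. Both have mean squared norm at most $1$, and $\E(w^\top z(x)-f(x))^2\le2/D$. The conditional logistic risk is smooth and is minimized at $f$, so $w^\top z$ has expected excess risk $O(1/D)$.

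Run stochastic gradient descent on the logistic loss from $0$, with step $n^{-1/2}$ and with gradients rounded without bias to multiples of $1/D$. With probability $1-o(1)$, the iterate and the sum of iterates fit in $O(D\log n)$ bits. The standard bound for convex stochastic gradient descent gives the averaged iterate an expected excess risk $O(n^{-1/2}+1/D)=O(\eps)$.

Let $\hat\eta$ be its sigmoid, clipped to $[\sigma(-1),\sigma(1)]$. Pinsker's inequality gives $\E(\hat\eta-\eta)^2\lesssim\eps$. Average $\phi(\hat\eta)+\phi'(\hat\eta)(Y-\hat\eta)$ over $n$ more samples, to precision $\eps$. By Taylor's theorem the expected absolute error is $O(\eps)$. Rescale $\eps$ by a constant.
\end{proof}

\section{Conclusions \& Discussion}

The two quantities in the bound of \cite{ggw} play different roles. A bounded kernel makes the parametric rate statistically possible. Smoothness in a fixed dimension makes it possible with almost no memory, and Theorem~\ref{thm:smooth} gives the full tradeoff as smoothness decreases.

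Some questions remain. For general bounded kernels, Theorem~\ref{thm:kernel} places the one-pass memory needed for the parametric rate between about $n^{1/12}$ and $n^{1/2}$ bits, and we have not determined the exponent. Our lower bounds assume the same order in every pass, so they do not cover reshuffling. We have not optimized logarithms or the dependence on $B$, and we have not tested the estimator experimentally.

\appendix
\section{Constructing Local Discriminators}\label{app:local}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Until $c_0$ is chosen, implied constants do not depend on it.

\emph{Approximation.} The cell lies in a cube of side $R^{-1/s}$. After this cube is rescaled to unit size, $f$ has bounded supremum and bounded H\"older seminorm. It therefore has bounded H\"older norm, and so does $\eta$. Taylor's theorem gives a vector $\beta$ with $\|\beta\|\lesssim1$ such that, on the cell,
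\[
|\eta-\beta^\top z|\lesssim Rh_j^s+1/n\lesssim c_02^{-j}\ell^{-1/2}.
\]

\emph{Predictions.} An insertion into a bucket of layer $l$ multiplies $\det A$ by at least $1+\tau_l$, and $\log\det A$ grows by $O(\ell)$ in total. The bucket thus holds $O(\ell/\tau_l)$ points. Taking $l=0$ bounds the number of unresolved points.

A prediction from a passed bucket is $\sum_mw_mY_m$, with $w_m=z^\top A^{-1}z_m$. We have $\sum w_m^2\le z^\top A^{-1}z\le\tau_l$, so $\sum|w_m|\lesssim\sqrt\ell$ by Cauchy--Schwarz. Moreover
\[
\sum_mw_m\beta^\top z_m=\beta^\top z-n^{-2}z^\top A^{-1}\beta=\beta^\top z+O(1/n).
\]
The prediction therefore has bias $O(c_02^{-j})$ and variance at most $\tau_l$.

Suppose that point $i$ uses layer $l(i)$, and put $\delta_a=u_a-\eta(X_i)$. Buckets are disjoint and are filled according to the inputs alone, so $\delta_1,\dots,\delta_r$ are independent. Put $s_i^2=\max_a\E\delta_a^2\lesssim\tau_{l(i)}+c_0^24^{-j}$.

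\emph{Scores.} Let $a_m=\phi_r^{(m)}(\eta(X_i))/m!$. The polynomials $\phi_r$ are uniformly bounded on compact subsets of the disc $|u-\frac12|<\frac12$. Cauchy's estimate gives $|a_m|\lesssim\rho^{-m}$ for a constant $\rho>0$. Now choose $c_0$ so that $s_i\le\rho/2$.

Let $e_m$ be the average of all products of $m$ distinct $\delta_a$. Then $\Phi(u)=\sum_ma_me_m$. We also have $\sum_a\partial_ae_m=me_{m-1}$ and $\sum_a\delta_a\partial_ae_m=me_m$. Hence
\[
U_i-\psi_i=\sum_{m\ge2}(1-m)a_me_m+(Y_i-\eta(X_i))\sum_{m\ge2}ma_me_{m-1}.
\]
By independence, $\|e_m\|_2\le s_i^m$ and $|\E e_m|\le\max_a|\E\delta_a|^m$. The first term thus has mean $O(4^{-j})$ and norm $O(s_i^2)$. The second is a martingale difference in $i$ with norm $O(s_i)$. This proves the claims about single points.

The sum over the resolved points of $E$ has norm $O(\sum s_i^2+(\sum s_i^2)^{1/2})$. A point with $l(i)=l<\log_2n$ joins layer $l+1$, which holds $O(r\ell/\tau_{l+1})$ points. The last threshold is at most $1/n$. Therefore $\sum_i\tau_{l(i)}\lesssim\ell^3$ and $\sum_{i\in E}s_i^2\lesssim\ell^3+4^{-j}|E|$. The unresolved points add $O(\ell^2)$.
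\end{proof}

\section{Lower Bounds for Smooth Discriminators}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:sdpi}]
Mutual information is taken under $\PP$ unless indicated. Put $\Gamma=I(X;X')-I(X;X'\mid\Pi)$. Under $\QQ$, the vectors $X$ and $X'$ remain independent given $\Pi$. The chain rule for $\KL(\PP_{XX'\Pi}\|\QQ_{XX'\Pi})=I(X;X')$ therefore gives
\begin{equation}\label{eq:gamma}
\Gamma=\KL(\PP_{X\Pi}\|\QQ_{X\Pi})+\KL(\PP_{X'\Pi}\|\QQ_{X'\Pi})-\KL(\PP_\Pi\|\QQ_\Pi)\ge\KL(\PP_{X\Pi}\|\QQ_{X\Pi}).
\end{equation}

\emph{One pair.} We may assume that $A$ and $A'$ have probability exactly $\lambda$. Let $\nu,\nu'$ be the marginals, and let $\nu_\Pi,\nu'_\Pi$ be their posteriors under $\QQ$. Put
\[
\alpha=\nu_\Pi(A),\quad\alpha'=\nu'_\Pi(A'),\quad\beta=\sum_{x'\in A'}|\nu'_\Pi(x')-\nu'(x')|,\quad E=\KL(\nu_\Pi\|\nu)+\KL(\nu'_\Pi\|\nu').
\]
Since $\int h(x,\cdot)\,d\nu'=0$, bounding KL by $\chi^2$ gives
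\[
\KL(\PP_{X\Pi}\|\QQ_{X\Pi})\le\E_\QQ\Big(\int h(X,\cdot)\,d\nu'_\Pi\Big)^2\le\delta^2\,\E_\QQ[\alpha\beta^2].
\]
Cauchy--Schwarz and the bound of squared Hellinger distance by KL give
\[
(\alpha-\lambda)^2\le2(\alpha+\lambda)E,\qquad(\alpha'-\lambda)^2\le\beta^2\le2(\alpha'+\lambda)E.
\]
Let $\Omega=(\alpha-\lambda)(\alpha'-\lambda)$. If $\min(\alpha,\alpha')\le2\lambda$, then $\alpha\beta^2\lesssim\lambda E$. Otherwise $\alpha\beta^2\le2\alpha(\alpha'+\lambda)\lesssim\Omega$.

Conditional independence gives $\E_\QQ\Omega=0$, so it is enough to bound the negative part of $\Omega$. Suppose that $\alpha>\lambda>\alpha'$, the other case being symmetric. If $\alpha\ge2\lambda$, then $\alpha-\lambda\le6E$. If $\alpha<2\lambda$, then both $(\alpha-\lambda)^2$ and $(\alpha'-\lambda)^2$ are at most $6\lambda E$. In both cases $|\Omega|\le6\lambda E$. Hence $\E_\QQ[\alpha\beta^2]\lesssim\lambda\E_\QQ E$.

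Next, $\E_\QQ E=I_\QQ(X;\Pi\mid X')+I_\QQ(X';\Pi\mid X)$. Mutual information is concave in the input law, and $1+h\ge\frac12$. Each term is therefore at most twice its value under $\PP$. By symmetry and \eqref{eq:gamma},
\begin{equation}\label{eq:one}
\Gamma\lesssim\delta^2\lambda\,\big[I(X;\Pi\mid X')+I(X';\Pi\mid X)\big].
\end{equation}

\emph{Many pairs.} Let $T_i=(X_{<i},X'_{>i})$. Given $T_i$, the three objects $(X_i,X_i')$, $X_{>i}$ and $X'_{<i}$ are independent. The channel from $(X_i,X_i')$ to $\Pi$ thus retains its product form. The chain rule gives $I(X;X'\mid\Pi)\ge\sum_iI(X_i;X_i'\mid\Pi,T_i)$. Applying \eqref{eq:one} given $T_i$,
\[
\Gamma\lesssim\delta^2\lambda\sum_i\big[I(X_i;\Pi\mid X_i',T_i)+I(X_i';\Pi\mid X_i,T_i)\big].
\]
Independence of the pairs gives $I(X_i;\Pi\mid X_i',T_i)\le I(X_i;\Pi\mid X_{<i},X')$. These terms sum to $I(X;\Pi\mid X')\le m$. The other sum is symmetric.
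\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stream}]
The random string, the labels and the $Q$-samples do not depend on $\theta$, so we fix them. On the time interval $[0,\Lambda]$, let symbol $(i,y)$ arrive at Poisson rate $(1+\theta_iy)/2$. The first arrivals serve as the $P$-samples. There are enough of them except with probability $0.001$. We add a counter of at most $n$ arrivals to the state.

Put $\gamma=0$ in case (a) and $\gamma=t'/t$ in case (b). For dyadic $\lambda\le\Lambda$, define a law $H_\lambda$ by cutting time into intervals of length $\lambda$. On each interval use $\theta=t\omega'$, where the signs $\omega_i'$ are drawn afresh and independently with mean $\gamma\omega_i$. Let $H_0$ use $\theta=\gamma t\omega$ throughout, and let $H_\infty$ use $\theta=t\omega$ throughout.

The laws $H_{\lambda_0}$ and $H_0$ can be coupled to agree unless some index $i$ arrives twice in one interval. For a suitable $\lambda_0\asymp1/(N\Lambda)$ this has probability at most $0.01$. It remains to compare $H_{2\lambda}$ with $H_\lambda$ at $O(L)$ scales. In case (a) we stop at $H_\Lambda$, whose output law is $\mathcal L(t)$. In case (b) we stop at $H_1$ and then compare it with $H_\infty$.

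\emph{Truncation.} Let $x=(x_+,x_-)$ be the counts of $(i,\pm1)$ in an interval of length $\lambda$. Given the sign $\omega_i'$, their law is $\nu(x)(1+\omega_i'r(x))$. Here $\nu$ is symmetric in the two counts, and $r(x)=\tanh((x_+-x_-)\operatorname{artanh}t)$.

In each comparison we condition all counts on $|x_+-x_-|\le CL\sqrt{1+\lambda}$. Since $t^2\lambda\le1$, Poisson tail bounds show that this costs at most $0.01$ in total variation over all comparisons. The event has the same probability for both signs, so conditioning only restricts and renormalizes $\nu$. We now have
\[
|r|\le\rho:=CLt\sqrt{1+\lambda}\le\tfrac14.
\]
Also $r(x)=0$ unless $x\ne(0,0)$, an event of probability at most $\min(1,\lambda)$.

\emph{Additivity.} For $H_{2\lambda}$ against $H_\lambda$, call the intervals of length $2\lambda$ blocks. For $H_\infty$ against $H_1$, take $\lambda=1$ and call the unit intervals blocks. Under both laws in a comparison, the blocks are independent given $\omega$.

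Let $\Pi$ record the states at all multiples of $\lambda$ in all passes. Let $\Pi_b$ be the part of this record in block $b$, including its endpoints. It takes $e^{O(ML)}$ values. A possible record $\pi$ occurs exactly when every block is consistent with it. Its probability given $\omega$ is therefore $\prod_bu_b(\pi_b,\omega)$ under the first law and $\prod_bu_b'(\pi_b,\omega)$ under the second.

The divergence between the two laws of $(\omega,\Pi)$ is thus $\sum_b\E\log(u_b/u_b')$. Its $b$-th term is the divergence between the laws of $(\omega,\Pi_b)$ when only block $b$ is switched to the second law. Given $\omega$ and the counts in this block, the probability of $\Pi_b=\pi_b$ is a product. One factor depends on $\omega$ and accounts for the other blocks. There is one further factor for the counts of each interval of length $\lambda$ in the block, because the order of arrivals is uniform given the counts. This is the form required in Lemma~\ref{lem:sdpi}.

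\emph{$H_{2\lambda}$ against $H_\lambda$.} Fix $\omega$, and let $x,x'$ be the counts of index $i$ in the two halves of a block. Under $H_\lambda$ they are independent. Under $H_{2\lambda}$ they have the same marginals and relative density $1+h$, where
\[
h=\frac{(1-\gamma^2)\,r(x)r(x')}{(1+\gamma\omega_ir(x))(1+\gamma\omega_ir(x'))},\qquad|h|\le4(1-\gamma)\rho^2.
\]
By Lemma~\ref{lem:sdpi}, the total divergence is at most
\[
C\,\frac\Lambda\lambda\,(1-\gamma)^2\rho^4\min(1,\lambda)\,ML\lesssim L^5\Lambda(1+\lambda)(1-\gamma)^2t^4M.
\]
Pinsker's inequality and a sum over the scales prove (a). In case (b), this sum is within the claimed bound.

\emph{$H_\infty$ against $H_1$.} In a block, the pair $(\omega_i,x)$ has density $1+\omega_ir$ or $1+\gamma\omega_ir$ with respect to the product of its marginals. Write
\[
1+\omega_ir=\tfrac12(1+2\gamma\omega_ir)+\tfrac12\big(1+2(1-\gamma)\omega_ir\big),\qquad1+\gamma\omega_ir=\tfrac12(1+2\gamma\omega_ir)+\tfrac12.
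\]
For each $i$, reveal which component was used, and reveal the pair if it was the first. The revealed data have the same law on both sides. Given them, Lemma~\ref{lem:sdpi} applies to the remaining pairs, with the signs as $X$, with $\delta=2(1-\gamma)\rho$ and with $\lambda=1$. The total divergence over the $\Lambda$ blocks is $O(L^3\Lambda(1-\gamma)^2t^2M)$. Pinsker's inequality completes (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Let $L=\lceil C\log N\rceil$ and $I=[1/(4L^2),1]$. Markov's inequality states that $\max_{[0,1]}|q'|\le2L^2\max_{[0,1]}|q|$ for polynomials $q$ of degree at most $L$. It implies $\max_I|q|\ge|q(0)|/2$. By duality there is a signed measure $\pi_0$ on $I$ with total variation norm $1$, with $\pi_0(I)\ge\frac12$, and with vanishing moments of orders $1,\dots,L$. Define $\pi(dw)=\bar w\,\pi_0(dw)/w$, where $\bar w\in I$ makes $|\pi|$ a probability measure.

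Draw $w_1,\dots,w_N$ independently from $|\pi|$. Under the first prior, $\theta_i$ is uniform on $\{\pm t\}$ if $w_i$ lies in the positive set of $\pi$, and is $0$ otherwise. The second prior uses the negative set. Put $m_0=\max(100n,N\bar w)$, and define the measures
\[
\tilde P(i,y)=\frac{w_i(1+\theta_iy)}2,\qquad\tilde Q(i,y)=\frac{w_i}2,\qquad\tilde P(0)=\tilde Q(0)=m_0.
\]
Both have mass $Z=m_0+\sum_iw_i$. After normalization their divergence is $g(t)A/Z$, where $A=\sum_iw_i1\{\theta_i\ne0\}$.

The means of $A$ under the two priors differ by at least $N\bar w/2$. The common mean of $Z$ is at most $2m_0$. Both variables have standard deviation at most $\sqrt N$, which is much smaller than $N\bar w$. Hence the divergence concentrates around two values separated by at least $ct^2N\bar w/m_0$.

Poisson processes with intensities $\tilde P$ and $\tilde Q$ supply the required samples with probability at least $0.99$. The total count at index $i$ is Poisson with mean $2w_i$. Given that total, its split depends only on $\theta_i$. For totals $0$ and $1$, the split has the same law for $\theta_i=0$ as for a uniform $\theta_i\in\{\pm t\}$. Since $\int w^jd\pi=0$ for $2\le j\le L+1$, the total variation distance between the two laws of all counts is at most
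\[
N\sum_{m\ge2}\Big|\int e^{-2w}\frac{(2w)^m}{m!}\,d\pi\Big|\le N\sum_{j>L+1}\frac{4^j}{j!}\le0.01.
\]
Success therefore requires $m_0\gtrsim t^2N\bar w/\eps$. For $\eps\le ct^2$ this exceeds $N\bar w$, so $m_0=100n$. The claim follows from $\bar w\ge1/(4L^2)$.
\end{proof}

\end{document}
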